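# Sharp Limits on the Convergence Rate of Online EM for a Mixture of Multiple Linear Regressions with Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed linear regression (MLR) describes data produced by $m$ linear sub-models with hidden labels. Liu, Liu and Guo (2024) proposed an online EM algorithm for MLR and bounded its squared error after $k$ observations by $O(k^{-1/2+\eta})$ at high signal-to-noise ratio (SNR). We study how far this bound can be improved. We assume that the noise variance is known, and that the regressors are stationary, ergodic, independent of the labels and noise, and marginally Gaussian in dimension $d\ge2$.

First, whenever the algorithm converges to the true parameter, the exponent of its squared error is almost surely $\min\{1,2\lambda\}$. Here $\lambda$ is the smallest fraction of Fisher information that survives hiding the labels. Second, for large $m$ and weights at least $\pi_{\min}$, the SNR needed to guarantee the exponent $1$, or even $1/2$, is $m^{1-1/d}\sqrt{\log(e/(m\pi_{\min}))}$ up to universal constants. Third, for equal weights, fixed $d$ and any fixed lower bound on the SNR, the worst value of $\lambda$ is
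$$m^{-1+\frac{2}{d(d+1)}+o(1)}.$$
The extremal models are built from projective images of lattices.

## 1. Introduction

In MLR, every observation comes from one of several linear regressions, and the learner is not told which. A natural method for streaming data runs one recursive least squares estimator per sub-model and weights each observation by its current posterior probability. Liu et al. (2024) analyzed this online EM algorithm for dependent regressors. With observed labels, its squared error would decay like $k^{-1}$ up to logarithms. We ask how much of that rate is lost when the labels are hidden.

**Related Works.** Theorem 3.8 of Liu et al. (2024) gives the rate $O(k^{-1/2+\eta})$ when the SNR exceeds a multiple of $1/\pi_{\min}$. Liu et al. (2025) weakened the data conditions for two symmetric sub-models. Kwon and Caramanis (2020) proved that offline EM contracts locally when the SNR exceeds a multiple of $m\rho_\pi\log^2(m\rho_\pi)$, where $\rho_\pi$ is the ratio of the extreme weights. They asked whether the linear dependence on $m$ is sharp.

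Diakonikolas and Kane (2020) gave a superpolynomial sample lower bound at a separation that vanishes as $m$ grows. Qiao et al. (2022) treated scalar regressors by Fourier methods. Cao et al. (2026) learn the joint law in polynomial time, which does not by itself control the parameters.

It is classical that missing information governs the local rate of EM (Dempster et al., 1977). It is also classical that stochastic approximation with gain $1/k$ changes its behavior at the eigenvalue $1/2$ (Major & Révész, 1973). Titterington (1984) and Cappé and Moulines (2009) developed the corresponding theory for recursive EM with independent data.

**Limitations of Existing Work.** The SNR conditions above are only sufficient, and they do not benefit from low dimension. The general theory expresses rates through an eigenvalue, but does not say how small that eigenvalue can be. To our knowledge, its worst-case order for separated MLR in fixed dimension has not been determined.

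**Challenges and Contributions.** Below the SNR threshold, many sub-models can explain the same observation, and their contributions to the score can cancel. Pairwise comparisons then no longer suffice. We treat the problem as one about incidences between points and hyperplanes. All results assume known noise variance and stationary ergodic regressors that are independent of the labels and noise.

- We prove that, on the event of convergence, the squared error has the exact almost sure exponent $\min\{1,2\lambda\}$. The regressors need a density and six moments, but no mixing rate.
- For Gaussian marginals and $d\ge2$, an SNR of order $m^{1-1/d}\sqrt{\log(e/(m\pi_{\min}))}$ gives the exponent $1$. For large $m$, no smaller order guarantees any fixed positive exponent.
- For Gaussian marginals, equal weights, fixed $d\ge2$ and a fixed lower bound on the SNR, we determine the worst value of $\lambda$ up to a factor $m^{o(1)}$. It is $m^{-2/3+o(1)}$ in dimension two and $m^{-5/6+o(1)}$ in dimension three.

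Section 2 formulates the problem, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Problem Formulation

### 2.1. Basic Notations

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean or operator norm, $e_1,\dots,e_d$ for the coordinate vectors, and $g$ for the standard normal density on $\mathbb R$. A set is *$s$-separated* if its points are at mutual distance at least $s$. The positive constants $c$ and $C$ may change from line to line.

### 2.2. Problem Statement

Consider
$$y_{k+1}=\beta_{z_k}^{*\top}\phi_k+w_{k+1},\qquad z_k\in[m],\quad \phi_k\in\mathbb R^d,\quad m\ge2.\tag{1}$$
The vectors $\beta_i^*$ are distinct, and $P(z_k=i)=\pi_i^*>0$. The parameter to be estimated is $\theta^*=(\pi_i^*,\beta_i^*)_{i\in[m]}$. The noise variance is known, and we choose units in which it is $1$.

### 2.3. Assumptions

**Assumption 2.1.** The sequences $\{z_k\}$, $\{w_k\}$ and $\{\phi_k\}$ are mutually independent. The first two are i.i.d., with $w_k\sim\mathcal N(0,1)$. The third is stationary and ergodic, its marginal law has a density, and $E\|\phi_k\|^6<\infty$.

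Put $G=E\phi_k\phi_k^\top$. The SNR is $\min_{i\ne j}\|G^{1/2}(\beta_i^*-\beta_j^*)\|$.

**Assumption 2.2.** We have $d\ge2$ and $\phi_k\sim\mathcal N(0,G)$.

*Remark 2.3.* These assumptions cover the stationary version of the Gaussian autoregression simulated by Liu et al. (2024). They exclude feedback from the outputs to the regressors.

### 2.4. Online Projected-EM Algorithm

Define
$$\alpha_i(\theta;\phi,y)=\frac{\pi_ig(y-\beta_i^\top\phi)}{\sum_j\pi_jg(y-\beta_j^\top\phi)},\qquad \alpha_{k,i}=\alpha_i(\theta_k;\phi_k,y_{k+1}).$$
Algorithm 1 of Liu et al. (2024) can be written as
$$\begin{aligned}
P_{k+1,i}^{-1}&=P_{k,i}^{-1}+\alpha_{k,i}\phi_k\phi_k^\top,\\
\beta_{k+1,i}&=\Pi_{D_i}\big[\beta_{k,i}+\alpha_{k,i}P_{k+1,i}\phi_k(y_{k+1}-\beta_{k,i}^\top\phi_k)\big],\\
\pi_{k+1,i}&=\Pi_{D_{m+1}}\big[\pi_{k,i}+(\alpha_{k,i}-\pi_{k,i})/k\big].
\end{aligned}\tag{2}$$
The projections are Euclidean. The sets $D_i$ and $D_{m+1}\subset(0,1]$ are compact and convex, and contain the corresponding true parameters in their interiors. The initial values are deterministic, with positive weights and positive definite matrices. Write $\tilde\theta_k=\theta_k-\theta^*$ and $\mathcal C=\{\tilde\theta_k\to0\}$.

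Let $(\phi,z,y)$ have the stationary law, and put $\mu_i=\beta_i^{*\top}\phi$ and $\alpha_i^*=\alpha_i(\theta^*;\phi,y)$. For $v=(v_i)_{i\in[m]}$ with $v_i=(a_i,b_i)\in\mathbb R\times\mathbb R^d$, set
$$h_i=a_i+(y-\mu_i)b_i^\top\phi,\qquad \bar h=\sum_i\alpha_i^*h_i=E[h_z\mid\phi,y].$$
The complete and observed information matrices are given by
$$v^\top I_cv=Eh_z^2=\sum_i\pi_i^*(a_i^2+b_i^\top Gb_i),\qquad v^\top I_ov=E\bar h^2.$$
Our central quantity is
$$\lambda=\min_{v\ne0}\frac{v^\top I_ov}{v^\top I_cv}\le1.\tag{3}$$
The direction $a_i\equiv1$, $b_i\equiv0$ has ratio $1$, so imposing $\sum_i\pi_i^*a_i=0$ would not change $\lambda$.

For almost every $\phi$ the $\mu_i$ are distinct. The $2m$ functions $g(y-\mu_i)$ and $(y-\mu_i)g(y-\mu_i)$ are then linearly independent, and hence $\lambda>0$. Since $\lambda$ is invariant under linear changes of coordinates, we take $G=I$ when estimating it.

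## 3. Main Results

### 3.1. The Exact Exponent

**Theorem 3.1.** *Let Assumption 2.1 hold.*

*(i) There is $\delta>0$ with the following property. If (2) is started at time $n$ with $\|\tilde\theta_n\|+\sum_i\|P_{n,i}^{-1}/n-\pi_i^*G\|\le\delta$, then $P(\mathcal C)\to1$ as $n\to\infty$.*

*(ii) For any initial values, almost surely on $\mathcal C$,*
$$\limsup_{k\to\infty}\frac{\log\|\tilde\theta_k\|^2}{\log k}=-\min\{1,2\lambda\}.$$

Outside $\mathcal C$ the error does not tend to zero. The lower bounds on the error below therefore need no convergence assumption.

### 3.2. The SNR Threshold

For $0<\pi_{\min}\le1/m$, let $\lambda_*(m,d,s,\pi_{\min})$ be the infimum of $\lambda$ over all models with SNR at least $s$ and weights at least $\pi_{\min}$. Put
$$s_*=m^{1-1/d}\sqrt{\log\frac{e}{m\pi_{\min}}}.$$

**Theorem 3.2.** *Under Assumptions 2.1–2.2, there is a universal constant $C_0$ such that, for all $s>0$,*
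$$1-C_0\frac{s_*}{s}\ \le\ \lambda_*(m,d,s,\pi_{\min})\ \le\ C_0\Big(\frac{s}{s_*}+\frac1m\Big).$$

Theorems 3.1 and 3.2 immediately give the following.

**Corollary 3.3.** *Under Assumptions 2.1–2.2, consider models with SNR at least $s$ and weights at least $\pi_{\min}$.*

*(i) If $s\ge2C_0s_*$, then $\|\tilde\theta_k\|^2=O(k^{-1+\eta})$ for every $\eta>0$, almost surely on $\mathcal C$.*

*(ii) Let $0<a<1$, $m\ge8C_0/a$ and $s\le as_*/(8C_0)$. Then there is a model on which, for any initial values, $\|\tilde\theta_k\|^2$ is almost surely not $O(k^{-a})$.*

*Remark 3.4.* In this setting, the exponent of Liu et al. (2024) can be doubled, and the dependence of the SNR on the smallest weight can be reduced to the square root of a logarithm. Neither can be improved further. For a local contraction factor of population EM bounded away from $1$, the linear dependence on $m$ in Kwon and Caramanis (2020) is necessary when $d\ge\log m$, but not in fixed dimension. Unlike theirs, our result gives no explicit basin of attraction.

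### 3.3. The Worst Exponent at a Fixed SNR

For equal weights, Theorem 3.2 might suggest that $\lambda_*$ has order $m^{-1+1/d}$ when $s$ is fixed. It is in fact polynomially smaller.

**Theorem 3.5.** *Let Assumptions 2.1–2.2 hold, fix $d\ge2$ and $s>0$, and put*
$$\kappa_d=1-\frac2{d(d+1)}.$$
*For every $\epsilon>0$ and all $m\ge2$,*
$$c(d,s)\,m^{-\kappa_d}\ \le\ \lambda_*(m,d,s,1/m)\ \le\ C(d,s,\epsilon)\,m^{-\kappa_d+\epsilon}.$$

By Theorem 3.1, the worst convergence exponent of (2) over these models is $m^{-\kappa_d+o(1)}$.

*Remark 3.6.* Theorems 3.2 and 3.5 also matter for other algorithms. By (3), $1/\lambda$ is the largest ratio, over linear functionals of $\theta^*$, of the Cramér–Rao bound without labels to the bound with labels. Larger gains with averaging restore the parametric rate for independent data (Cappé & Moulines, 2009), but they cannot remove this variance inflation. Under the conditions of Theorem 3.5, its worst value is $m^{\kappa_d+o(1)}$.

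## 4. Proof of Main Results

### 4.1. Proof of Theorem 3.1

We begin with a standard averaging estimate.

**Lemma 4.1.** *Let $x_{k+1}=x_k+(J_kx_k+\zeta_k)/k$ for $N\le k<N'\le2N$. Suppose that $\|J\|\le K$ and $\sum_k\|J_k\|/k\le K$. Suppose also that all partial sums, starting at $N$, of $(J_k-J)/k$ and of $\zeta_k/k$ have norms at most $\varepsilon$ and $\zeta$, respectively. Then, for $N\le l\le N'$,*
$$\|x_l-(l/N)^Jx_N\|\le C_K\big[(\varepsilon+1/N)\|x_N\|+\zeta\big].$$

*Proof.* By linearity, it suffices to treat the cases $x_N=0$ and $\zeta_k\equiv0$. The first follows from the discrete Gronwall inequality.

In the second case, $\|x_l\|\le e^K\|x_N\|$, and the total variation of $(x_l)$ is at most $Ke^K\|x_N\|$. Summation by parts gives
$$x_l=x_N+\sum_{k=N}^{l-1}Jx_k/k+O_K(\varepsilon\|x_N\|).$$
The sequence $(l/N)^Jx_N$ satisfies the same equation with error $O_K(\|x_N\|/N)$. Subtract the two equations and apply Gronwall's inequality again. ∎

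**Step 1: Linearization.** Put $Z_k=(\phi_k,y_{k+1})$, $R_{k,i}=P_{k,i}^{-1}/(k-1)$, and
$$x_k=I_c^{-1/2}\big(\pi_{k,i}-\pi_i^*,\ R_{k,i}(\beta_{k,i}-\beta_i^*)\big)_i,\qquad X_k=(x_k,R_k).$$
When the projections are inactive, (2) is exactly $X_{k+1}=X_k+H(X_k,Z_k)/k$, where
$$H^x=I_c^{-1/2}\big(\alpha_i-\pi_i^*,\ \alpha_i(y-\mu_i)\phi\big)_i-x,\qquad H^{R_i}=\alpha_i\phi\phi^\top-R_i.$$

Let $X^*=(0,(\pi_i^*G)_i)$, so that $EH(X^*,Z)=0$. On a small ball around $X^*$, $\|x\|$ is comparable to $\|\theta-\theta^*\|$. On the same ball, $H$ and its first two derivatives are bounded by the integrable function
$$L(Z)=C(1+\|\phi\|+|y|)^6.$$
On $\mathcal C$, the ergodic theorem gives $R_{k,i}\to\pi_i^*G$, so $X_k\to X^*$. The projections are then eventually inactive, because a projection that moves a point returns a boundary point.

If $x=0$, then $\theta=\theta^*$ whatever the value of $R$. Hence $\xi(Z)=H^x((0,R),Z)$ does not depend on $R$. The variables $\xi_k=\xi(Z_k)$ form a nonzero, square-integrable, stationary ergodic martingale difference sequence. The law of the iterated logarithm for such sequences (Stout, 1970) gives
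$$0<\limsup_n\frac{\|\sum_{k\le n}\xi_k\|}{\sqrt{n\log\log n}}<\infty\quad\text{a.s.}\tag{4}$$

The perturbation $(\pi_i^*a_i,b_i)_i$ of $\theta^*$ changes $\alpha_i$ by $\alpha_i^*(h_i-\bar h)$ and $x$ by $I_c^{1/2}v$, to first order. Moreover,
$$v^\top(I_c-I_o)v=E\operatorname{Var}(h_z\mid\phi,y).\tag{5}$$
It follows that
$$J:=E\,\partial_XH(X^*,Z)=\begin{pmatrix}-A&0\\ *&-I\end{pmatrix},\qquad A=I_c^{-1/2}I_oI_c^{-1/2}.$$
The smallest eigenvalue of the symmetric matrix $A$ is $\lambda$.

Let $Y_k=\big(H(X^*,Z_k),\ \partial_XH(X^*,Z_k)-J,\ L(Z_k)-EL\big)$. The ergodic theorem and summation by parts give
$$\varepsilon_n:=\frac1n+\sup_{N\ge n}\ \max_{N\le l<2N}\Big\|\sum_{k=N}^lY_k/k\Big\|\to0\quad\text{a.s.}$$
We shall use the following consequence.

(∗) Suppose that $\varepsilon$ is small, that $\varepsilon_n\le\varepsilon$, and that $J_k$ is an average of $\partial_XH(\cdot,Z_k)$ over points within $\varepsilon$ of $X^*$. Then Lemma 4.1 applies on every block with $N\ge n$, with a fixed $K$ and with $C\varepsilon$ in place of $\varepsilon$. The same holds for the upper left blocks, with $-A$ in place of $J$.

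**Step 2: Local convergence and the upper bound.** Choose a norm in which $2^J$ has operator norm $\vartheta<1$. Apply (∗) to the unprojected recursion for $X_k-X^*$, with $\zeta_k=H(X^*,Z_k)$.

On the event $\{\varepsilon_n\le\delta^2\}$, and up to the first exit from the ball of radius $C_1\delta$, we get
$$\|X_l-X^*\|\le C(\|X_N-X^*\|+\varepsilon_N)\qquad(N\le l\le2N),$$
$$\|X_{2N}-X^*\|\le(\vartheta+CC_1\delta)\|X_N-X^*\|+C\varepsilon_N.$$
Take $C_1$ large and then $\delta$ small. By induction over the blocks, no exit occurs, the projections stay inactive, and $X_k\to X^*$. This proves (i).

On $\mathcal C$, write $H^x(X_k,Z_k)=\xi_k+J_kx_k$ by integrating $\partial_xH^x$ from $(0,R_k)$ to $X_k$. By (∗) and (4),
$$\|x_l\|\le\big((l/N)^{-\lambda}+o(1)\big)\|x_N\|+O(N^{-1/2}\log N)\qquad(N\le l\le2N).$$
Iterating over dyadic blocks gives $\|x_k\|\le k^{-\min\{\lambda,1/2\}+o(1)}$.

**Step 3: The exponent cannot exceed one.** With the same $J_k$,
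$$kx_{k+1}-(k-1)x_k=\xi_k+(J_k+I)x_k.$$
Suppose that $x_k=O(k^{-1/2-\eta})$ for some $0<\eta<1/2$. Summing this identity and using $\sum_{k\le n}L(Z_k)=O(n)$ gives $\sum_{k\le n}\xi_k=O(n^{1/2-\eta})$. This contradicts (4).

**Step 4: The lower bound for $\lambda<1/2$.** We must show that the trajectory does not avoid the slowest direction. The question is analogous to nonconvergence to unstable points (Pemantle, 1990). We answer it by resampling one noise variable.

Suppose that $\mathcal B=\{\tilde\theta_k=O(k^{-\lambda-\eta})\}$ has positive probability for some $\eta>0$. Replace $w_{n+1}$ by an independent copy, and mark the resulting objects by primes. Then $X_n'=X_n$, and $Z_k'=Z_k$ for $k\ne n$. Approximating $\mathcal B$ by events that depend on finitely many coordinates shows that $P(\mathcal B\triangle\mathcal B')\to0$ as $n\to\infty$.

Let $e$ be a unit eigenvector of $A$ for $\lambda$. For $v=I_c^{-1/2}e$ we have $e^\top\xi=\bar h-Eh_z$. This is an analytic function of $y$. It is nonconstant for almost every $\phi$, by the linear independence noted after (3) and because $\lambda\ne1$. Thus $e^\top(\xi_n-\xi_n')\ne0$ almost surely. By stationarity, there is $\tau>0$, independent of $n$, such that
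$$|e^\top(\xi_n-\xi_n')|\ge2\tau\big(L(Z_n)+L(Z_n')\big)\tag{6}$$
with probability greater than $1-P(\mathcal B)/2$.

Fix $\varepsilon\in(0,\tau]$, to be chosen below. For large $n$, the following hold together with positive probability:

- both $\mathcal B$ and $\mathcal B'$ occur;
- inequality (6) holds and $\varepsilon_n\le\varepsilon$;
- both trajectories stay within $\varepsilon$ of $X^*$ from time $n$ on.

On this event, $\Delta_k=X_k-X_k'$ obeys a homogeneous linear recursion for $k>n$. With $N_j=2^j(n+1)$, (∗) gives
$$\|\Delta_{N_{j+1}}-2^J\Delta_{N_j}\|\le C\varepsilon\|\Delta_{N_j}\|.\tag{7}$$

Let $p(\Delta)$ be the length of the orthogonal projection of the $x$-part of $\Delta$ onto the $\lambda$-eigenspace of $A$. Then $p(2^J\Delta)=2^{-\lambda}p(\Delta)$. Let $q(\Delta)$ be a norm of the spectral component of $\Delta$ belonging to the eigenvalues of $J$ other than $-\lambda$. Choose this norm so that $q(2^J\Delta)\le2^{-\lambda'}q(\Delta)$ for some $\lambda'>\lambda$. The block form of $J$ shows that $p+q$ is a norm. Write $p_j$ and $q_j$ for the values at $\Delta_{N_j}$.

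Since $n\Delta_{n+1}=H(X_n,Z_n)-H(X_n,Z_n')$, inequality (6) gives $p_0>0$ and $q_0\le K_1p_0$, where $K_1=C/\tau$. If $q_j\le K_1p_j$, then (7) gives
$$p_{j+1}\ge\big(2^{-\lambda}-C\varepsilon(1+K_1)\big)p_j,\qquad q_{j+1}\le\big(2^{-\lambda'}K_1+C\varepsilon(1+K_1)\big)p_j.$$
For small $\varepsilon$, the inequality $q_j\le K_1p_j$ therefore persists, and $p_j\ge2^{-j(\lambda+\eta/2)}p_0$. But on $\mathcal B\cap\mathcal B'$ we have $p_j=O(2^{-j(\lambda+\eta)})$. This contradiction proves (ii). ∎

### 4.2. Proof of Theorem 3.2

From now on we omit the stars on the true parameters and posteriors. In this subsection all constants are universal. Put $\rho=1/(m\pi_{\min})$ and $\ell=\sqrt{\log(e\rho)}$.

**Step 1: Lower bound on $\lambda$.** We have
$$\operatorname{Var}(h_z\mid\phi,y)=\sum_{i<j}\alpha_i\alpha_j(h_i-h_j)^2\le2\sum_i\sum_{j\ne i}\alpha_i\alpha_jh_i^2.$$
Hence (5) gives
$$v^\top(I_c-I_o)v\le2\sum_i\pi_i\sum_{j\ne i}E[\alpha_jh_i^2\mid z=i].\tag{8}$$

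Let $r_{ij}=\|\beta_i-\beta_j\|$ and $t=\mu_j-\mu_i\sim\mathcal N(0,r_{ij}^2)$. Given $z=i$,
$$\alpha_j\le\min\Big\{1,\frac{\pi_j}{\pi_i}e^{w^2/2}e^{-(t-w)^2/2}\Big\},\qquad E[h_i^2\mid t,w]\le\|v_i\|^2(1+w^2)\Big(1+\frac{t^2}{r_{ij}^2}\Big).$$
The density of $t$, multiplied by $1+t^2/r_{ij}^2$, is at most $C/r_{ij}$. Also, $\int\min\{1,Be^{-t^2/2}\}\,dt\le C\sqrt{\log(e+B)}$ for all $B>0$. Integrating over $t$ and then over $w$ yields
$$E[\alpha_jh_i^2\mid z=i]\le\frac{C\|v_i\|^2}{r_{ij}}\sqrt{\log(e+\pi_j/\pi_i)}\le\frac{C\ell\|v_i\|^2}{r_{ij}}(1+m\pi_j)^{1/3}.$$

By comparing volumes, the $n$-th nearest neighbor of $\beta_i$ is at distance at least $sn^{1/d}/3$. Since $d\ge2$, Hölder's inequality gives
$$\sum_{j\ne i}\frac{(1+m\pi_j)^{1/3}}{r_{ij}}\le\frac3s\Big(\sum_{n\le m}n^{-3/(2d)}\Big)^{2/3}(2m)^{1/3}\le\frac{Cm^{1-1/d}}s.$$
Substituting in (8) proves $1-\lambda\le Cs_*/s$.

**Step 2: A model with small $\lambda$.** Take $\beta_1=0$ and $\pi_1=\pi_{\min}$. Give the other sub-models equal weights, which are at least $1/m$.

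Let $L=4sm^{1/d}$ and draw $X_2,\dots,X_m$ independently from $\mathcal N(0,L^2I/d)$. Call $X_j$ *retained* if it is at distance at least $s$ from $0$ and from every other $X_l$. Set $\beta_j=X_j$ for the retained points. Place the remaining $\beta_j$ far away, so that the whole set is $s$-separated.

Choose $a_1=1$ in (3), with all other coordinates zero. This gives $\lambda\le E\alpha_1^2/\pi_1=E[\alpha_1\mid z=1]$.

Fix $(\phi,w)$, and let $M$ be the number of retained points in
$$S=\{x:\ 0\le\operatorname{sgn}(w)\,x^\top\phi\le\ell,\ \|x\|\ge s\}.$$
Given $z=1$, each such point has $\alpha_j/\alpha_1\ge\rho e^{-\ell^2/2}\ge e^{-1/2}$. Hence $\alpha_1\le\sqrt e/(1+M)$.

Bounding the Gaussian density by its maximum gives
$$q:=\sup_xP(\|X_j-x\|<s)\le(\sqrt e\,s/L)^d\le1/(5m).$$
The same estimate in dimension $d-1$ shows that the component of $X_j$ orthogonal to $\phi$ has length below $s$ with probability at most $\sqrt{2e}/4<2/3$. Therefore
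$$p:=P(X_j\in S)\ge c\min\{1,\ \ell\sqrt d/(L\|\phi\|)\},\qquad EM\ge(m-1)p/2.$$

Deleting $X_l$ changes $M$ by at most
$$\mathbb I\{X_l\in S\}+\sum_{j\ne l}\mathbb I\{X_j\in S,\ \|X_j-X_l\|<s\}.$$
The sum has second moment at most $mpq+m^2pq^2\le p$. The Efron–Stein inequality gives $\operatorname{Var}M\le4mp$. Chebyshev's inequality then gives $E(1+M)^{-1}\le C/(mp)$.

Averaging over $(\phi,w)$, the expected value of $\lambda$ over the random configuration is at most
$$\frac Cm\Big(1+\frac L\ell\Big)\le C\Big(\frac1m+\frac s{s_*}\Big).$$
Some configuration satisfies this bound. ∎

### 4.3. Proof of Theorem 3.5: The Lower Bound

Constants may now depend on $d$ and $s$. Let $\gamma$ be the density of $\phi$, and put
$$N(\phi,y)=\sum_ig(y-\beta_i^\top\phi),\qquad u(\phi,y)=\sum_ih_i\,g(y-\beta_i^\top\phi).$$
For equal weights, (3) becomes
$$\lambda=\min_{v\ne0}\frac1{\|v\|^2}\iint\frac{u^2}{N}\,\gamma(\phi)\,dy\,d\phi.\tag{9}$$

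The functions $u$ and $N$ are smoothed Radon transforms, as is familiar from random coefficient regression (Beran et al., 1996). We use the following published inequality.

**Proposition 4.2** (Oberlin & Stein, 1982). *For $d\ge2$, let $\mathcal Rf(\omega,t)$ be the integral of $f$ over the hyperplane $\{x:\omega^\top x=t\}$. Then*
$$\|\mathcal Rf\|_{L^{d+1}(\mathbb S^{d-1}\times\mathbb R)}\le C_d\|f\|_{L^{(d+1)/d}(\mathbb R^d)}.$$

The next lemma distributes the sub-models among $d$ transversal families of directions, so that no slab carries too much of $v$. A *slab of type $r$* is a set $\{x:t\le\omega^\top x\le t+1\}$, where $\omega$ is a unit vector with $\|\omega-e_r\|\le1/(2d)$. The lemma is an elementary analogue of the factorization used for the multilinear Kakeya inequality (Guth, 2010).

**Lemma 4.3.** *For every $s$-separated configuration and every $v$, there are numbers $t_{ir}\ge0$ with $\sum_{r=1}^dt_{ir}=1$ such that every slab $S$ of type $r$ satisfies*
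$$\sum_{i:\beta_i\in S}t_{ir}\|v_i\|\le Cm^{\frac{d-2}{2d}}\|v\|.$$

*Proof.* Slabs cut out finitely many subsets of the configuration. By the minimax theorem, the smallest achievable maximum of the left side equals
$$\max_\nu\sum_i\|v_i\|\min_r\nu_r(i).$$
Here $\nu$ ranges over probability measures on pairs consisting of a type and a subset cut out by a slab of that type. The number $\nu_r(i)$ is the mass of the pairs of type $r$ whose subset contains $i$.

Any $d$ slabs of distinct types intersect in a set of diameter at most $2\sqrt d$. Such a set contains at most $C$ of the $\beta_i$. Hence
$$\sum_i\big(\min_r\nu_r(i)\big)^d\le\sum_i\prod_r\nu_r(i)\le C.$$
By Hölder's inequality, the maximum over $\nu$ is at most
$$C\Big(\sum_i\|v_i\|^{d/(d-1)}\Big)^{(d-1)/d}\le Cm^{\frac{d-2}{2d}}\|v\|.\qquad∎$$

**Step 1: An approximate interpolant.** This step follows the idea behind Ingham's (1936) inequality. We use the convention $f(\beta)=\int\hat f(\xi)e^{\mathrm i\xi^\top\beta}d\xi$.

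For each $r$, choose a smooth even probability density $\hat F_r^0$ supported within distance $1/(4d)$ of $\pm e_r$. Put $F_r(x)=F_r^0(\Lambda x)$, where $\Lambda\ge1$. Then $F_r$ is real, $F_r(0)=1$ and $\nabla F_r(0)=0$. Since $F_r^0$ is a Schwartz function,
$$(1+\|x\|)\big(|F_r(x)|+\|\nabla F_r(x)\|\big)\le C\Lambda^{-1}\|x\|^{-d-1}\qquad(\|x\|\ge s).$$

Define
$$f(\beta)=\sum_{i,r}t_{ir}\big(a_i+b_i^\top(\beta-\beta_i)\big)F_r(\beta-\beta_i).$$
The terms with index $i$ contribute exactly $(a_i,b_i)$ to $(f,\nabla f)(\beta_i)$. Separation gives $\sum_{j\ne i}\|\beta_i-\beta_j\|^{-d-1}\le C$. We may therefore fix $\Lambda=\Lambda(d,s)$ so large that
$$\sum_i\big[a_if(\beta_i)+b_i^\top\nabla f(\beta_i)\big]\ge\|v\|^2/2.\tag{10}$$
Moreover, $|f(\beta)|\le C\sum_i\|v_i\|(1+\|\beta-\beta_i\|)^{-d-1}$. The Cauchy–Schwarz inequality and separation then give $\|f\|_{L^2}\le C\|v\|$.

**Step 2: A test function.** Fix a smooth probability density $\varphi$ supported in $(1,2)$, and set
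$$T(\phi,y)=\int\varphi(t)\,t^de^{t^2/2}\hat f(t\phi)\,e^{\mathrm ity}\,dt.$$
This function vanishes unless $\phi$ lies in the annulus $\mathcal K=\{\Lambda/4\le\|\phi\|\le2\Lambda\}$. Integrating in $y$ and substituting $\xi=t\phi$ gives
$$\iint T(\phi,y)\,g(y-\beta^\top\phi)\,dy\,d\phi=f(\beta).$$
We also have $u=\sum_i(a_i+b_i^\top\nabla_\beta)\,g(y-\beta^\top\phi)\big|_{\beta=\beta_i}$. So (10) yields
$$\iint Tu\,dy\,d\phi\ge\|v\|^2/2.\tag{11}$$

Plancherel's theorem in $y$ gives $\|T\|_{L^2}\le C\|f\|_{L^2}\le C\|v\|$.

After two integrations by parts in $t$, the term $(i,r)$ of $f$ contributes at most $Ct_{ir}\|v_i\|(1+|y-\beta_i^\top\phi|)^{-2}$ to $|T|$. It contributes nothing unless $\phi/\|\phi\|$ is within $1/(2d)$ of $\pm e_r$. Cutting $\mathbb R^d$ into unit slabs normal to $\phi$ and applying Lemma 4.3 gives
$$\|T\|_{L^\infty}\le Cm^{\frac{d-2}{2d}}\|v\|.$$

**Step 3: The weighted norm of the test function.** Let $B$ be the union of the disjoint open balls of radius $s/2$ around the $\beta_i$. For $\phi=\varrho\omega\in\mathcal K$ with $\|\omega\|=1$,
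$$N(\phi,y)\le C\int_Be^{-|y-x^\top\phi|}dx=C\int\mathcal R\mathbb I_B(\omega,t)\,e^{-|y-\varrho t|}\,dt.$$
Young's inequality and Proposition 4.2 give $\|N\|_{L^{d+1}(\mathcal K\times\mathbb R)}\le Cm^{d/(d+1)}$. By Hölder's inequality,
$$\iint|T|^2N\le\|N\|_{L^{d+1}(\mathcal K\times\mathbb R)}\|T\|_{L^\infty}^{\frac2{d+1}}\|T\|_{L^2}^{\frac{2d}{d+1}}\le Cm^{\frac d{d+1}+\frac{d-2}{d(d+1)}}\|v\|^2=Cm^{\kappa_d}\|v\|^2.$$

Finally, $\gamma\ge c$ on $\mathcal K$. The Cauchy–Schwarz inequality applied to (11) gives
$$\frac{\|v\|^4}4\le Cm^{\kappa_d}\|v\|^2\iint\frac{u^2}N\,\gamma.$$
By (9), $\lambda\ge cm^{-\kappa_d}$. ∎

### 4.4. Proof of Theorem 3.5: The Construction

An alternating perturbation of the weights on a lattice is visible only along a few families of parallel hyperplanes. A projective map turns each family into a pencil with a common axis. A small number of further sub-models, placed near these axes, then masks almost all informative observations.

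It suffices to construct a $1/2$-separated configuration for $\phi\sim\mathcal N(0,4s^2I)$, and we now let $\gamma$ denote this density. Fix $0<\epsilon_0<1/(d+1)$. For a large integer $n$, put
$$W=n^{2/(d+1)},\qquad F=nW,\qquad U=n^{\epsilon_0}.$$
Multiplicative constants may depend on $d$, $s$ and $\epsilon_0$. The exponent in $U^{O(1)}$ depends only on $d$.

**Step 1: The projective lattice.** For $x\in\mathbb Z^d\cap[-n,n]^d$, place a sub-model at
$$\beta(x)=x/\varrho(x),\qquad\varrho(x)=1+x_d/F.$$
The derivative of this map is $I+O(1/W)$ on the cube. These points are therefore $1/2$-separated for large $n$.

Fix a nonzero smooth function $0\le\chi\le1$ supported in $(-1,1)^d$, and take
$$a(x)=(-1)^{x_1}\chi(x/n).$$
All other coordinates of $v$ are zero, including those of the sub-models added below. Then $\|v\|^2\ge cn^d$ and $|u|\le N$.

Introduce $\psi=\phi-ye_d/F$. The change of variables $(\phi,y)\mapsto(\psi,y)$ has Jacobian $1$, and
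$$u=\sum_xa(x)\,g\Big(\frac{y-\psi^\top x}{\varrho(x)}\Big).\tag{12}$$

**Step 2: Where the perturbation is visible.** Fourier inversion of $g$ gives
$$u=\frac1{2\pi}\int e^{\mathrm ity}\sum_x\chi_t(x/n)\,e^{-\mathrm i(t\psi-\pi e_1)^\top x}\,dt,$$
where
$$\chi_t(\zeta)=\chi(\zeta)(1+\zeta_d/W)\,e^{-t^2(1+\zeta_d/W)^2/2}.$$
For large $n$, the derivatives of $\chi_t$ of order at most $p$ are bounded by $C_pe^{-t^2/4}$. Let $\mathcal L=\pi e_1+2\pi\mathbb Z^d$. Poisson summation gives, for every $p>d$,
$$|u|\le C_pn^d\int e^{-t^2/4}\big(1+n\operatorname{dist}(t\psi,\mathcal L)\big)^{-p}dt.\tag{13}$$

Let $\Xi=\{\xi\in\mathcal L:\|\xi\|\le3U^2\}$. Let $\Omega$ be the set of $(\psi,y)$ such that
$$\|\psi\|\le2U,\qquad|y|\le nU^2,\qquad\|t\psi-\xi\|\le U/n\ \text{ for some }|t|\le U\text{ and }\xi\in\Xi.$$

The region $\|\phi\|>U$ contributes less than any negative power of $n$ to $\iint|u|\gamma$, by the Gaussian tail of $\gamma$. The same is true of the region $\|\phi\|\le U$, $|y|>nU^2$, by the tail of $g$. In the remaining region, $\|\psi\|\le U+U^2/W\le2U$. There (13) gives $|u|\le C_pn^dU^{-p}$ outside $\Omega$, for every large $p$. Thus, for large $n$,
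$$\iint_{\Omega^c}\frac{u^2}N\,\gamma\le\iint_{\Omega^c}|u|\,\gamma\le1.\tag{14}$$

Every $\xi\in\mathcal L$ has $|\xi_1|\ge\pi$. So each point of $\Omega$, with its associated $\xi$, satisfies
$$|\psi_1|\ge\frac3U,\qquad\Big|\frac{\psi_j}{\psi_1}-\frac{\xi_j}{\xi_1}\Big|\le\frac{CU^3}n\quad(2\le j\le d).\tag{15}$$
Since $|\Xi|\le CU^{2d}$, the volume of $\Omega$ is at most $U^{O(1)}n^{2-d}$.

The factor $\varrho(x)$ does not depend on $x_1$. Summing (12) first over $x_1$ therefore gives $|u|\le CUn^{d-1}$ on $\Omega$. Consequently,
$$\iint_\Omega u^2\gamma\le U^{O(1)}n^d.\tag{16}$$

**Step 3: Masking the visible set.** Let
$$\mathcal Q=\{(q_2,\dots,q_d)\in\mathbb Z^{d-1}:\ |q_j|\le F\text{ for }2\le j<d,\ \ |q_d-F|\le W^2\}.$$
Its cardinality $Q$ has order $W^2F^{d-2}=n^d/W$.

For each $q\in\mathcal Q$, draw an independent offset $\omega_q$, uniform on $[0,1)$. Add a sub-model at every point $(q_1,q)$ such that $q_1\in\omega_q+\mathbb Z$ and
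$$\Big|q_1+\sum_{j\ge2}\frac{\xi_j}{\xi_1}q_j\Big|\le U^4W\quad\text{for some }\xi\in\Xi.\tag{17}$$
These points are $1$-separated. For large $n$ their last coordinate is at least $F/2$, so they are also separated from the projective lattice. The total number of sub-models is at most $C_2U^{2d+4}n^d$ for a constant $C_2$.

Fix $(\psi,y)\in\Omega$ and $q\in\mathcal Q$. For $\beta=(q_1,q)$ we have
$$\beta^\top\phi-y=\psi^\top\beta+y(q_d/F-1).$$
As a function of $q_1$, this vanishes at
$$q_1^0=-\sum_{j\ge2}\frac{\psi_j}{\psi_1}q_j-\frac{y(q_d/F-1)}{\psi_1}.$$
By (15),
$$\Big|q_1^0+\sum_{j\ge2}\frac{\xi_j}{\xi_1}q_j\Big|\le\frac{CU^3F}n+\frac{nU^3W^2}F\le CU^3W.$$
Hence, for large $n$, the point of $\omega_q+\mathbb Z$ nearest to $q_1^0$ satisfies (17).

With probability $1/U$, independently over $q$, this point is within $1/(2U)$ of $q_1^0$. In that case $|\beta^\top\phi-y|\le1$. So $N(\phi,y)$ is at least $g(1)$ times a binomial variable with parameters $Q$ and $1/U$. The Chernoff bound and the inequality $|u|\le N$ give, on $\Omega$,
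$$E_\omega\frac{u^2}N\le\frac{CU}Qu^2+e^{-Q/(8U)}|u|.$$

Combining this with (14) and (16), some choice of offsets satisfies
$$\iint\frac{u^2}N\,\gamma\le U^{O(1)}\frac{n^d}Q\le U^{O(1)}W.$$
By (9), that configuration has
$$\lambda\le U^{O(1)}Wn^{-d}=U^{O(1)}(n^d)^{-\kappa_d}.$$

**Step 4: Arbitrary $m$.** Given a large $m$, take the largest $n$ with $C_2U^{2d+4}n^d\le m$. Add distant sub-models until there are exactly $m$. This increases $N$ and leaves $u$ and $\|v\|$ unchanged, so the bound persists. Choosing $\epsilon_0$ small in terms of $\epsilon$ and $d$ gives $\lambda\le Cm^{-\kappa_d+\epsilon}$. Bounded values of $m$ are covered by enlarging $C$. ∎

## 5. Conclusion

For stationary ergodic regressors that are independent of the labels and noise, we identified the exact almost sure exponent of the online EM algorithm on its convergence event. For Gaussian marginals and large $m$, we found the order of the SNR needed for the full rate. With equal weights and fixed dimension and SNR, we also determined the worst exponent up to a factor $m^{o(1)}$. We have not determined the order of $\lambda_*$ when the SNR grows with $m$ but stays far below $s_*$. The exact exponent under feedback also remains open, since the resampling argument uses the independence of the regressors from the noise.
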